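\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Spacing Statistics of Isotropic Log-Concave Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H$ be an $N\times N$ real symmetric or complex Hermitian matrix drawn from an arbitrary isotropic log-concave distribution. We prove that the empirical distribution of the ratios of consecutive eigenvalue spacings converges in probability, as $N\to\infty$, to that of the GOE or GUE. No independence, invariance or smoothness is assumed. In particular, Wigner--Dyson spacings hold for the uniform measure on every isotropic convex body of such matrices, and for the spherical ensemble of every norm whose unit ball is isotropic up to scaling. The statistics are averaged over the spectrum.
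\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Wigner and Dyson predicted that the spacings between eigenvalues of a large random matrix depend only on its symmetry class. This is now a theorem for matrices with independent entries \cite{Jo,ESY,TV,LSY} and for invariant ensembles \cite{DKMVZ,BEY}. It has been extended to matrices with decaying correlations \cite{AEK,Che,EKS}, to perturbative several-matrix models \cite{FG}, and to polynomials in Wigner matrices \cite{GHW}. Each of these settings retains some form of independence or invariance.

Kopp and Miller \cite{KM} studied the uniform measure on the Frobenius sphere, known in physics as the fixed trace ensemble \cite{DC}. They observed GUE spacings numerically and attributed this to the robustness of spacing statistics. For that sphere the local statistics are known \cite{GG,LZ}, because it is the radial projection of a Gaussian ensemble. We ask what happens on the sphere of \emph{any other norm}.

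Some normalization is needed, since a thin ellipsoid around the diagonal matrices has Poisson spacings. The standard normalization in convex geometry is isotropy, and we show that it is enough. It does not determine the density of states: the operator norm ball, which is nearly isotropic, gives the arcsine law. We therefore compare each spacing with its neighbors. Log-concavity has been used before in the study of global spectral laws \cite{PP}, but we know of no earlier result on spacings for general convex bodies.

\subsection{Definitions}

We consider real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices. Those of size $N$ form a Euclidean space of dimension $n=\beta\binom N2+N$ under the Frobenius norm $|\cdot|$. A random vector is \textbf{log-concave} if it has a density $e^{-U}$ with $U$ convex, where the value $+\infty$ is allowed. It is \textbf{isotropic} if it has mean zero and identity covariance.

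\begin{defn}[Well-rounded ensembles]
A log-concave $N\times N$ matrix $H$ is \textbf{well-rounded} with constant $C_*$ if $\E|H|^2\le C_*N^2$, every eigenvalue of its covariance operator is at least $N^{-C_*}$, and all but at most $N^{2-1/C_*}$ of these eigenvalues are at least $1/C_*$.
\end{defn}

Every isotropic log-concave matrix is well-rounded with $C_*=1$.

\begin{defn}[Spherical ensembles]
The \textbf{spherical ensemble of a norm} is the radial projection to its unit sphere of the uniform measure on its unit ball.
\end{defn}

For eigenvalues $\lambda_1<\dots<\lambda_N$, the \textbf{shape} of $l$ consecutive spacings is
\[
\sigma_i^{(l)}\ :=\ \frac{(\lambda_{i+1}-\lambda_i,\ \dots,\ \lambda_{i+l}-\lambda_{i+l-1})}{\lambda_{i+l}-\lambda_i},
\]
a point of the closed simplex $\Delta_l\subset\R^l$. Let $\mathrm{Sine}_\beta$ be the bulk limit of the GOE or GUE, with intensity $1/\pi$. Let $p_{\beta,l}$ be the law of the shape under its Palm measure, that is, as seen from a typical point.

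\subsection{Results}

\begin{thm}\label{thm:main}
Let $\beta\in\{1,2\}$, and let $H_N$ be log-concave and well-rounded with a constant independent of $N$. For every $l$ and every continuous $f:\Delta_l\to\R$,
\[
\frac1N\sum_{i=1}^{N-l}f\big(\sigma_i^{(l)}\big)\ \longrightarrow\ \int f\,dp_{\beta,l}\qquad\text{in probability.}
\]
\end{thm}

\begin{thm}\label{thm:sphere}
Let $\beta\in\{1,2\}$. For each $N$ take a norm whose unit ball is isotropic up to scaling. The conclusion of Theorem \ref{thm:main} holds for its spherical ensemble. In both settings, the empirical distribution of the unfolded spacings $l(\lambda_{i+1}-\lambda_i)/(\lambda_{i+l}-\lambda_i)$ converges weakly in probability to the GOE or GUE spacing distribution, as $N\to\infty$ and then $l\to\infty$.
\end{thm}

We reduce these statements to matrices with a Gaussian component. Results such as \cite{Jo,LSY} assume more regularity of the deterministic part than we have, so we derive the following version from the theorem of Bourgade and Huang \cite{BH}. Throughout, $g$ denotes an independent standard Gaussian vector in the Euclidean space at hand.

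\begin{thm}\label{thm:gauss}
Fix $\alpha>0$ and $\beta\in\{1,2\}$. Consider a sequence of deterministic self-adjoint matrices $A$, of any sizes, and numbers $\omega$ such that
\[
v:=\Im\omega\to\infty,\qquad \Tr|A-\omega|^{-2}=1,\qquad |1-\Tr(A-\omega)^{-2}|\ge\alpha .
\]
Put $E=\omega-\Tr(A-\omega)^{-1}\in\R$. If $\lambda_i$ are the eigenvalues of $A+\sqrt{2/\beta}\,g$, then the points $v(\lambda_i-E)$ converge in distribution to $\mathrm{Sine}_\beta$.
\end{thm}

The uniform measure on a convex body has no Gaussian component. It is nearly flat in most directions, but the few directions that move nearby eigenvalues could all be blocked by its boundary. We therefore move eigenvalues at \emph{second order}, using the entries that couple them to a distant part of the spectrum.

This gives an effective matrix with two properties. It is again log-concave, up to a negligible error, and the gradient of its potential is bounded in trace norm. By a pigeonhole argument over scales, its potential is very flat on some band around the diagonal. Repeating the construction on that band produces a Gaussian component.

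The deep geometric input is the work of Klartag and Lehec \cite{KL1,KL2}. We also use Eldan's stochastic localization \cite{El}, and the idea that small blocks of Wishart matrices are nearly Gaussian \cite{BDER}. Looking for a Gaussian component only on a short spectral window is an idea that also appears in \cite{YY}.

Section \ref{sec:prelim} collects the lemmas we need. We prove Theorem \ref{thm:gauss} in \S\ref{sec:gauss} and Theorem \ref{thm:main} in \S\ref{sec:main}, and return to spheres in \S\ref{sec:spacing}.

\section{Preliminary Lemmas}\label{sec:prelim}

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms. Expressions such as $|A-z|^{-1}$ are understood by functional calculus. Put
\[
G_M(z)=(M-z)^{-1},\qquad \chi_{E,y}(M)=y\Im G_M(E+iy),\qquad n_M(E,y)=\Tr\chi_{E,y}(M).
\]
The resolvent of a matrix acting on a subspace is extended by zero.

Log-concavity is preserved by linear images and convolutions. We call a log-concave law \emph{smooth} if $U$ is $C^\infty$ with bounded Hessian. Adding an arbitrarily small Gaussian achieves this. A density $e^{-|x|^2/2t-U}$ with $U$ convex satisfies the Poincar\'e inequality with constant $t$, and its $1$-Lipschitz functions are $\sqrt t$-subgaussian about their means \cite{BGL}.

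If all unit linear functionals of a centered random matrix $Z$ are $\sqrt t$-subgaussian, then Chevet's inequality and Talagrand's comparison theorem \cite[Ch.~8]{Ve} give, for deterministic $P,Q$,
\begin{equation}\label{chevet}
\|PZQ\|\ \lesssim\ \sqrt t\,\big(|P|\|Q\|+\|P\||Q|+u\|P\|\|Q\|\big)
\end{equation}
with probability at least $1-2e^{-u^2}$. If $w=|A-z|^{-1}$ and $\|w^{1/2}(M-A)w^{1/2}\|=\epsilon\le1/2$, a Neumann series gives
\begin{equation}\label{neumann}
G_M(z)-G_A(z)=w^{1/2}O(\epsilon)w^{1/2},\qquad |G_M(z)-G_A(z)|\lesssim\epsilon|w|.
\end{equation}

Let $X$ be smooth and log-concave. An \emph{observation at level} $\Sigma\ge0$ is $Y_\Sigma=X+\Sigma^{1/2}g$, and we write $e^{-U_\Sigma}$ for its density. A coarser observation is always obtained from a finer one by adding independent Gaussian noise. Given $s>0$, put
\[
R_\Sigma\ :=\ I-\big(I+s\nabla^2U_\Sigma(Y_\Sigma)\big)^{-1}.
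\]
Thus $0\le R_\Sigma\le I$, and $R_\Sigma$ detects the directions of curvature greater than $1/s$.

\begin{lem}\label{lem:mono}
If $\Sigma_2\le\Sigma_1$, then $\E[R_{\Sigma_2}\mid Y_{\Sigma_1}]\le R_{\Sigma_1}+\|\Sigma_1\|/s$. The level $\Sigma_2$ may be chosen after seeing $Y_{\Sigma_1}$.
\end{lem}

\begin{proof}
Let $\Delta=\Sigma_1-\Sigma_2$. Along $\Sigma_1-\tau\Delta$ the observation solves $dY=-\Delta\nabla U\,d\tau+\Delta^{1/2}dB$, and $2\partial_\tau U=\ip{\nabla U,\Delta\nabla U}-\Tr\Delta\nabla^2U$. Differentiating twice shows that $\cH=\nabla^2U(Y)$ has drift $\cH\Delta\cH$. The map $\cH\mapsto R$ is operator concave. So the drift of the bounded process $R$ is at most $R\Delta R/s\le\|\Sigma_1\|/s$.
\end{proof}

\begin{lem}\label{lem:flat}
For smooth well-rounded $H$ and $t\le s^2\le1$, we have $\E\Tr R_{tI}\lesssim n(s^{1/7}+N^{-1/C_*})$.
\end{lem}

\begin{proof}
First let $X\in\R^n$ be isotropic and log-concave. Klartag and Lehec \cite{KL2} prove $\sum_i\|x_i\|_{H^{-1}}^2\le Cn$. Equivalently, there are vector fields $\tau_i$ with $\E X_iF=\E\ip{\tau_i,\nabla F}$ for all test functions $F$ and $\sum\E|\tau_i|^2\le Cn$. By \cite{CFP}, the normalized sum $Z_k$ of $k$ independent copies of $X$ then satisfies $W_2(Z_k,g)^2\le Cn/k$.

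Write $h$ for differential entropy, and let $Y=X+\sqrt t\,g$ be independent of $Z_k$. The vector $(Y+\sqrt tZ_k)/(1+\sqrt{kt})$ is a convex combination of $Y$ and copies of $X$. Also $\E U_{tI}(X)\le\E U_{tI}(Y)=h(Y)$. Convexity and Gibbs' inequality give, as in \cite{CZ},
\[
h(Y+\sqrt tZ_k)\le h(Y)+n\sqrt{kt}.
\]
The Fisher information of $Y+\sqrt tZ_k$ is at most $n/t$. By the HWI inequality \cite{OV}, replacing $Z_k$ by a Gaussian raises the entropy by at most $Cn/\sqrt k$.

Take $k\asymp t^{-1/2}$. The Fisher information $J(t)=\E\Tr\nabla^2U_{tI}$ is decreasing, so de Bruijn's identity gives $J(t)\lesssim nt^{-3/4}$ for bounded $t$. With $t_1=C_*s^{8/7}$, Lemma \ref{lem:mono} yields
\[
\E\Tr R_\Sigma\le sJ(t_1)+nt_1/s\lesssim ns^{1/7}\qquad(\Sigma\le t_1I).
\]

In general, add to $H$ the part of the noise $\sqrt t\,g$ lying in the exceptional eigenspaces of the covariance, and make the sum isotropic by an affine map. The remaining noise has level at most $C_*t\le t_1$. By interlacing, undoing the map multiplies the eigenvalues of the Hessian by at most $C_*$, apart from $N^{2-1/C_*}$ of them.
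\end{proof}

\begin{lem}\label{lem:crude}
Let $H$ be smooth and well-rounded. There is $C_0=C_0(C_*)$, and for each $\eps>0$ there are $C_\eps,d_\eps>0$, such that the following hold with probability at least $1-\eps$ for large $N$. We have $|H|\le C_\eps N$, no interval of length $d_\eps\sqrt N$ contains half of the eigenvalues, and all spacings exceed $N^{-C_0}$.
\end{lem}

\begin{proof}
The first claim is Markov's inequality. An isotropic log-concave density is bounded by $C^n$ \cite{KL1}, hence so is the density $p$ of $H$. By Weyl's formula, the matrices satisfying the first claim but not the second have volume at most $(C'_\eps d_\eps^{c})^n$, since a fixed proportion of the Vandermonde factors are at most $d_\eps\sqrt N$. This proves the second claim.

For an isotropic log-concave law, the convex set $\{U\le\min U+10n\}$ has probability at least $9/10$. It therefore contains a centered ball of radius $c$. Convexity gives $c|\nabla U(x)|\le10n+\ip{\nabla U(x),x}$, so $\E|\nabla U|\lesssim n$ (compare \cite{EK}). Hence $\int|\nabla p|\le N^C$. The function $\sum_{i<j}|\lambda_i-\lambda_j|$ of $H$ is convex and $N^{3/2}$-Lipschitz, with Laplacian at least $c\sum_i(\lambda_{i+1}-\lambda_i)^{-1}$. Integration by parts bounds the mean of this sum by a power of $N$.
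\end{proof}

The next identity uses the vector fields of \cite{BBN,CFP}. Its error term is positive and involves no derivative of the test function.

\begin{lem}\label{lem:stein}
Let $x$ be centered with smooth density $e^{-|x|^2/2-U}$, $U$ convex, and let $Q=I-\E xx^\top$. There are matrices $V(x)$ and $q(x)$ with
\[
\|V\|\le1,\qquad q\ge(V-I)^\top(V-I),\qquad \E q=Q,
\]
such that for bounded $C^2$ functions $F$ with derivatives of polynomial growth,
\[
\E\big[(xx^\top-I+q)F\big]=\E\big[V^\top\nabla^2F\,V\big].
\]
\end{lem}

\begin{proof}
Let $\delta v=\ip{x+\nabla U,v}-\operatorname{div}v$, so that $\E F\delta v=\E\nabla_vF$. Let $P_\tau$ be the Langevin semigroup, and let $V$ have columns $v_a=\nabla\int_0^\infty P_\tau x_a\,d\tau$. Then $\delta v_a=x_a$. Since $P_\tau$ contracts Lipschitz constants by $e^{-\tau}$, we have $\|V\|\le1$. For compactly supported $F$, two integrations by parts give
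\[
\E x_ax_bF=\E\big[V_{ba}F+\nabla^2F(v_a,v_b)+F\,\delta(\nabla_{v_b}v_a)\big].
\]
Differentiating $\delta v_a=x_a$ along $v_b$ gives
\[
\delta(\nabla_{v_b}v_a)=V_{ab}-\ip{v_a,v_b}-e_{ab},\qquad e_{ab}=\nabla^2U(v_a,v_b)+\Tr(\nabla v_a\nabla v_b).
\]
The matrices $\nabla v_a$ are symmetric, so $e\ge0$. Put $q=e+(V-I)^\top(V-I)$. Letting $F\uparrow1$ shows $\E q=Q$, and general $F$ follow by a cutoff.
\end{proof}

\begin{lem}\label{lem:quad}
Let the $m\times k$ matrix $B$ have density $e^{-|B|^2/t-U}$ with $U$ convex, and let $\cD\ne0$ be self-adjoint. There is a self-adjoint $Z$, independent of $B$, such that $B\cD B^*+Z$ is log-concave and $|Z|$ has an exponential tail on the scale $m^2t\|\cD\|$.
\end{lem}

\begin{proof}
Write $\cD=\cD_+-\cD_-$ and $c=1/(t\|\cD\|)$. Let $Z_\pm$ be independent, with density proportional to $e^{-c\Tr Z_\pm}$ on the positive cone, and put $W_\pm=B\cD_\pm B^*+Z_\pm$. The density of $(B,W_+,W_-)$ is proportional to
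\[
\exp\big(-U(B)-|B|^2/t+c\Tr B(\cD_++\cD_-)B^*-c\Tr(W_++W_-)\big)
\]
on the convex set $\{W_\pm\ge B\cD_\pm B^*\}$. This is log-concave, hence so is $W_+-W_-$. Take $Z=Z_+-Z_-$, and note that $c\Tr Z_\pm$ is a gamma variable of shape at most $m^2$.
\end{proof}

We have no a priori bound on the density of states. The last lemma lets us treat dense parts of the spectrum on their own scale. Here $\#I$ counts points in $I$, and $2^jI$ is the concentric dilate.

\begin{lem}\label{lem:cover}
Let $\nu(r)=r^{-c_0}$ with $0<c_0<1$, and let $r_0<1$ be dyadic. Given $N$ points with spacings above $N^{-C_0}$, call a point \emph{dense} if its dyadic interval of length $r_0$ contains more than $\nu(r_0)$ points. There is $K=K(\eps,c_0)$ such that all but $\eps N$ dense points lie in a dyadic interval $I$, of length $r\in[N^{-C_0}/2,r_0)$, with
\begin{equation}\label{cover}
\#I\ge\nu(r)/K,\qquad \#(2^jI)\le K2^{1.1j}\nu(r)\quad(j\ge0).
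\end{equation}
\end{lem}

\begin{proof}
Starting from length $r_0$, bisect until $\#I\le\nu(|I|)$. The intervals obtained by at least one bisection cover the dense points, and they satisfy $\#(4I)\ge\nu(|I|)/2$. Put $\alpha_j=\alpha2^{-1.1j}$. It suffices to discard those $I$ with $\#I\le\alpha_j\#(2^jI)$ for some $j\ge2$.

Cover such a $2^jI$ by two dyadic intervals of length $2^j|I|$, and let $I'$ be the one with more points. Spread the charge $\#I$ evenly over the points of $I'$. Each point receives at most $\min(2\alpha_j,\nu(|I|)/\#I')$, and $\nu(|I|)/\#I'\le4$.

For fixed $j$, each $I'$ is used $O(2^j)$ times. Along the dyadic intervals containing a given point, $\nu(|I|)/\#I'$ grows by a factor of at least $2^{c_0}$ per generation. So each point receives $O(\sum_j2^j\alpha_j\log(1/\alpha_j))$ in total, which is at most $\eps$ for small $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{sec:gauss}

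We use the following case of \cite[Theorem 1.9]{BH}. Let $S(w)$ be a real constant plus $\sum_i(x_i-w)^{-1}$, for a sequence of finite random configurations $\{x_i\}$. Suppose that for every $p\ge1$, locally uniformly in nonreal $w_1,\dots,w_p$,
\begin{multline}\label{BH}
\E\Big[\Big(\tfrac{2-\beta}\beta S'(w_1)+S(w_1)^2+1\Big)\prod_{j\ge2}S(w_j)
+\frac2\beta\sum_{j\ge2}\partial_{w_j}\frac{S(w_1)-S(w_j)}{w_1-w_j}\prod_{i\ne1,j}S(w_i)\Big]\\
=o(1)\big(1+\E\max_j|S(w_j)|^{p+1}\big).
\end{multline}
Then the configurations converge to $\mathrm{Sine}_\beta$.

\subsection*{The mesoscopic scale}
Let $G$ be the resolvent of $A+\sqrt{2/\beta}\,g$, and in this section let $s=\Tr G$. For $z$ in the upper half-plane, let $\omega(z)$ be the unique solution there of $\omega-\Tr G_A(\omega)=z$ \cite{Bi}. With $\hat\omega=z+\E s$, Gaussian integration by parts gives
\[
\E s=\Tr G_A(\hat\omega)+\E\big[(s-\E s)\Tr G_A(\hat\omega)G\big]+\tfrac{2-\beta}\beta\E\Tr G_A(\hat\omega)G^2 .
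\]
If $y=\Im z\ge1$, the Poincar\'e inequality bounds the last two terms by $C\E\Im s/(y\Im\hat\omega)\le C/y$. So for any $A$ and large $y$,
\begin{equation}\label{meso}
z+\E s(z)=\omega\big(z+O(1/y)\big),\qquad \|s-\E s\|_{L^p}\lesssim_p y^{-3/2}\|\Im s\|_{L^{p/2}}^{1/2},
\end{equation}
the second bound being the $L^p$ Poincar\'e inequality.

Now take $E=0$ and put $\eta=v^{1/4}$ and $\tilde s=s-\Re\omega$. The map $\omega\mapsto\omega-\Tr G_A(\omega)$ has derivative of modulus at least $\alpha$ at the given $\omega$, and second derivative $O(1/v)$ within distance $v/2$. Hence $\omega(z)=\omega+O(|z|)$ for $|z|\le cv$. By \eqref{meso}, outside an event of probability $O(v^{-D})$ for every $D$,
\begin{equation}\label{meso2}
\tilde s(\eta\zeta)=iv+O(\eta)
\end{equation}
on any fixed compact set of $\zeta$ in the upper half-plane. In particular each of $[-2\eta,-\eta]$, $[-\eta,\eta]$ and $[\eta,2\eta]$ contains $\asymp v\eta$ eigenvalues.

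\subsection*{The loop equation}
The eigenvalue density is proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\beta|\lambda|^2/4}\mathcal I(\lambda),
\]
where the spherical integral $\mathcal I$ is symmetric and log-convex. So the numbers $a_i=(2/\beta)\partial_i\log\mathcal I$ are ordered in the same way as the $\lambda_i$. Put $N(z)=\sum(\lambda_i-a_i)/(\lambda_i-z)$ and $\mathcal E=s^2+\frac{2-\beta}\beta s'+N$. Integration by parts gives
\begin{equation}\label{loop}
\E[\mathcal E(z)F]=\frac2\beta\,\E\sum_i\frac{\partial_iF}{\lambda_i-z}.
\end{equation}
Moreover, $\mathcal E(z)$ is a constant multiple of the conditional expectation, given $\lambda$, of the Gaussian divergence of $G(z)$. Meyer's inequality \cite[\S1.5]{Nu} gives $\|\mathcal E(z)\|_{L^p}\lesssim_p1+\|\Im s\|_{L^p}/y$. We may therefore also assume that $s^2+N=O(v\eta)$ at $i\eta$ and $2i\eta$.

Choose $a_*$ separating the $a_i$ with $\lambda_i<0$ from those with $\lambda_i>0$. Then $c_i=(a_i-a_*)/\lambda_i\ge0$, and there are real $a,b,b'$ such that
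\[
s^2+N=\tilde s^2+(z-a)\tilde s+b-z\gamma(z),\qquad \gamma(z)=b'+\sum_i\frac{c_i}{\lambda_i-z}.
\]
Thus $b-v^2-a\tilde s(z)-z\gamma(z)=O(v\eta)$ at $z=i\eta$ and $z=2i\eta$. Subtracting the real parts gives
\[
\mu:=\sum_i\frac{3c_i\eta^2\lambda_i^2}{(\lambda_i^2+\eta^2)(\lambda_i^2+4\eta^2)}\ \lesssim\ (v+|a|)\eta .
\]
By monotonicity of the $a_i$ and the eigenvalue counts, $|a_i-a_*|\lesssim\mu/v$ whenever $|\lambda_i|\le\eta$. It follows that $\eta|\Re\gamma(i\eta)-\Re\gamma(2i\eta)|\lesssim\mu$. Twice the imaginary part at $i\eta$, minus that at $2i\eta$, now gives $|a|v\lesssim v\eta+\mu$. Therefore
\[
a=O(\eta),\qquad\mu=O(v\eta),\qquad\Re\gamma(i\eta)=O(v),\qquad b-i\eta\gamma(i\eta)=v^2+O(v\eta).
\]

Let $z=w/v$ with $w$ in a compact nonreal set, and put $S(w)=\tilde s(z)/v$. By the last display, the part of $\gamma$ consisting of $b'$ and the terms with $|\lambda_i|>\eta$ is $O(v)$ at both $i\eta$ and $z$. The remaining terms contribute to $z\gamma(z)-i\eta\gamma(i\eta)$ at most
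\[
C\eta\sum_{|\lambda_i|\le\eta}\Big(\frac1{|\lambda_i-z|}+\frac1\eta\Big)\ \lesssim\ v\eta+(v\eta)^{3/2}|S(w)|^{1/2},
\]
by Cauchy--Schwarz. Hence
\[
v^{-2}(s^2+N)(z)=S(w)^2+1+O\big(v^{-1/8}(1+|S(w)|)\big).
\]
The exceptional event is negligible, since Harnack's inequality bounds all moments of $S$ and $\mathcal E$ by powers of $v$. Taking $F=\prod_{j\ge2}S(w_j)$ in \eqref{loop} proves \eqref{BH}. \hfill$\Box$

\subsection*{Counting good eigenvalues}
Fix $l$, $f$ and $\eps>0$ for the rest of the paper. Call an index $i$ \textbf{good} if, for some $m\ge1$, the average of $f(\sigma_i^{(l)}),\dots,f(\sigma^{(l)}_{i+m-1})$ is within $\eps$ of $\int f\,dp_{\beta,l}$. The process $\mathrm{Sine}_\beta$ is ergodic. So there are Lipschitz functions $0\le\varphi\le1$ of a long shape, positive only when the first index is good, whose Palm mean is as close to $1$ as we like.

Let $I$ have center $E$ and length $r$, and let $\nu,K_0\ge1$. Let $\varphi_i$ be the value of $\varphi$ at $i$, multiplied by a piecewise linear cutoff in the total length of the spacings involved. The cutoff equals $1$ on $[r/\nu^2,r/2]$ and $0$ outside $[r/2\nu^2,r]$. Put $\varphi_i=0$ if too few eigenvalues follow $\lambda_i$. Let $\psi$ be piecewise linear, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define
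\[
\Psi_I(M):=\psi\Big(\frac{n_M(E,r)}{K_0\nu}\Big)\sum_i\psi\Big(\frac{\lambda_i-E}r\Big)(1-\varphi_i).
\]
Then $0\le\Psi_I\lesssim K_0\nu$. When $n_M(E,r)\le K_0\nu$, the number of bad eigenvalues in $I$ is at most $\Psi_I$. By the Hoffman--Wielandt inequality, $\Psi_I$ is an $O(\nu^C)$-Lipschitz function of the normal matrix $rG_M(E+ir)$ in the Frobenius norm, with $C$ absolute. Padding that matrix with zeros has no effect.

\begin{cor}\label{cor:gauss}
For all $K_0$ and $\eps'>0$ there are $\varphi$ and $\nu_0\ge1/\eps'$ such that $\E\Psi_I(A+\sqrt T g)\le\eps'\nu$ for every $A$ of any size, whenever $\nu\ge\nu_0$ and $T\ge r^2/\nu$.
\end{cor}

\begin{proof}
Absorb part of the noise into $A$ and rescale, so that $T=2/\beta=r^2/\nu$. Let $\nu\to\infty$. By \eqref{meso}, the first factor of $\Psi_I$ vanishes with probability $1-o(1)$ unless $\omega_0=\omega(E+ir)$ has $\Im\omega_0\lesssim K_0r$, so assume this.

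The function $\omega$ extends continuously to $\R$. Where $v=\Im\omega>0$, it is analytic and $\Tr|A-\omega|^{-2}=1$ \cite{Bi}. By \eqref{meso},
\begin{equation}\label{count}
\E\sum_i\psi\Big(\frac{\lambda_i-E}r\Big)=\int\psi\Big(\frac{x-E}r\Big)\frac{v(x)}\pi\,dx+o(\nu).
\end{equation}
We have $\Tr|A-\omega_0|^{-2}=1-r/\Im\omega_0$ and
\[
(\omega(x)-\omega_0)\big(1-\Tr G_A(\omega(x))G_A(\omega_0)\big)=x-E-ir.
\]
By Cauchy--Schwarz, $v(x)\lesssim r$ for $|x-E|\le2r$.

The function $\omega'=(1-\Tr G_A(\omega)^2)^{-1}$ has positive real part and is $O(1)$ at $E+ir$. By Kolmogorov's weak type inequality, the set of such $x$ with $|\omega'(x)|>1/\alpha$ has length $O(\alpha r)$. So all but $O(\alpha\nu)$ of the integral in \eqref{count} comes from points with $v\ge\alpha r$ and $|\omega'|\le1/\alpha$.

Cover these points from left to right by disjoint intervals $[x,x+1/v(x))$ starting at such points. On each interval $v/\pi$ has integral $1/\pi+o(1)$. By Theorem \ref{thm:gauss}, the expected sum of the $\varphi_i$ over it is at least $1/\pi$ times the Palm mean of $\varphi$, up to $o(1)$. Subtract from \eqref{count}, and choose $\alpha$ small and the Palm mean close to $1$.
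\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Moving eigenvalues at second order}\label{sec:schur}

We will apply the following construction to two different matrices. Let $H$ be any smooth log-concave matrix of size at most $N$. Fix an energy $E_0$, a distance $d$, a number $k\in[N^c,N]$, and levels $t\le s$. Assume that $d,t,s$ and their inverses are at most powers of $N$, and that
\[
\vartheta:=\sqrt{tk}/d\le k^{-1/10}.
\]
Observe $H$ at level $tI$, and put $A=\E[H\mid Y_{tI}]$ and $w=(|A-E_0|+d)^{-1}$. Let $\Pi$ and $\Pi'$ be the spectral projections of $A$ onto $|\lambda-E_0|\le d$ and $d<|\lambda-E_0|\le Kd$. We assume that $A$ is \textbf{regular}, meaning
\begin{equation}\label{regular}
\Tr w\le k^{1.1}/d,\qquad \Tr w^2\le Kk/d^2,\qquad \rank\Pi'\ge k/K.
\end{equation}
Implied constants may depend on $K$.

Next reveal exactly the component of $H$ in a subspace $\fr$. This is either the block $\Pi H\Pi$, or both diagonal blocks $\Pi H\Pi$ and $\Pi^\perp H\Pi^\perp$. Until the end of \S\ref{sec:small}, $\E$ is conditional on all these data unless otherwise indicated.

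Lemma \ref{lem:stein} applies to $x=(H-\E H)/\sqrt t\in\fr^\perp$. Its matrix $Q$ is $t$ times the compression to $\fr^\perp$ of the Hessian at level $t1_{\fr^\perp}$. Let $P$ be the spectral projection of $Q$ onto $[0,t/s]$.

Let $\fb$ be the space of matrices $b+b^*$ with $b=\Pi b\Pi'$. Below, $Z$ denotes a self-adjoint matrix on the range of $\Pi$. It acts on $\fb$ by $b\mapsto Zb$, and we call this operator $\hat Z$, extended by zero. Define a bounded matrix $\varrho\ge0$ by $k\Tr\varrho Z=\Tr(I-P)\hat Z$. It measures how much of each row is blocked. We claim that
\begin{equation}\label{rho}
\E[k\Tr\varrho\mid Y_{tI}]\le2\Tr_{\fb\oplus\fr}(R_{tI}+t/s),
\end{equation}
where the subscript denotes the trace of a compression.

Indeed, $I-P\le2(I-(I+sQ/t)^{-1})$. Put $R=R_{t1_{\fr^\perp}}$. By Schur's formula, $(I+sQ/t)^{-1}\oplus0$ equals $I-R$ minus a positive contraction of rank $\dim\fr$. Hence $\Tr_\fb(I-P)\le2\Tr_{\fb\oplus\fr}R$, and Lemma \ref{lem:mono} gives \eqref{rho}.

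For $|E-E_0|\le d/2$, let $\cD$ be the inverse of $\Pi^\perp(H-E)\Pi^\perp$ on the range of $\Pi^\perp$, and put
\[
M=M(E):=\Pi H\Pi-\Pi H\cD H\Pi,\qquad \Lambda:=\Pi-\cD H\Pi .
\]
The derivatives of $M$ in $H$ are $dM[h]=\Lambda^*h\Lambda$ and $d^2M[h,h]=-2\Lambda^*h\cD h\Lambda$.

By \eqref{chevet}, the convex event
\[
\|w^{1/2}(H-A)w^{1/2}\|\lesssim\vartheta k^{1/20},\qquad\|w(H-A)\Pi\|\lesssim\vartheta
\]
has probability at least $1-e^{-k}$ given $Y_{tI}$. We ignore the data, of probability at most $e^{-k/2}$, for which its conditional probability is below $1-e^{-k/2}$. On this event \eqref{neumann} gives
\[
\|\Lambda-\Pi\|\lesssim\vartheta,\qquad|\cD|\lesssim\sqrt k/d,\qquad|\cD-\Pi^\perp(A-E)^{-1}|\lesssim k^{-1/20}\sqrt k/d .
\]
These bounds persist for complex $z$ with $|z-E|\le d/4$, so $\|M(z)-M(E)\|\lesssim\vartheta^2|z-E|$. Schur's formula then gives
\begin{gather}
|G_H(z)-G_M(z)|\lesssim\Big(\vartheta+\frac{\vartheta^2|z-E|}{\Im z}\Big)|G_M(z)|+\frac{\sqrt k}d,\label{HM}\\
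\chi_{E,y}(M)\le2\,\Pi\chi_{E,y}(H)\Pi\qquad(y\le d/4),\label{chi}
\end{gather}
where the first bound holds whenever the bracket is small. Put
\[
D=\Pi'(A-E)^{-1},\qquad T=\tfrac\beta2t^2\Tr D^2\ \asymp\ t\vartheta^2 .
\]
Since $\Pi h\Pi=0$ for $h\in\fr^\perp$, the map $x\mapsto M$ is $O(\sqrt T)$-Lipschitz on our event. By Kirszbraun's theorem and mollification on a scale $N^{-C}$, we may treat it as globally $O(\sqrt T)$-Lipschitz with polynomially bounded second derivatives. The resulting errors are an arbitrarily large negative power of $N$, and we omit them.

Let $C_Z$ be the symmetric operator on $\fr^\perp$ with $\ip{h,C_Zh}=\Tr ZhDh$. On $\fb$ it is $b\mapsto ZbD/2$. Define a random matrix $W$ and a differential operator $\cL_Z$ in $x$ by
\[
\ip{W,Z}=-t\ip{xx^\top-I,\,PC_ZP},\qquad \cL_Z=-t\ip{VPC_ZPV^\top,\nabla^2}.
\]
Lemma \ref{lem:stein} says that
\begin{equation}\label{ibp}
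\E\ip{W,Z}F=\E\cL_ZF+t\,\E\ip{q,PC_ZP}F .
\end{equation}
We call the last term the \emph{force}. If $\Gamma$ is a fixed projection and $Z(x)=\Gamma Z(x)\Gamma$ has operator norm at most $1$, then $q\ge0$ and $PQP\le t/s$ give
\begin{equation}\label{force}
t\,\E|\ip{q,PC_{Z(x)}P}|\ \lesssim\ t\cdot\frac1d\cdot\frac ts\cdot k\rank\Gamma\ \lesssim\ T\,\frac ds\,\rank\Gamma .
\end{equation}
The next lemma shows that $\cL_Z$ acts like $T$ times a first derivative in the direction $Z$.

\begin{lem}\label{lem:L}
Let $|Z|=|Z'|=1$. Let $T\iota Z$ be the value of $\cL_ZM$ when $V$ is replaced by $I$. Then, in $L^2$,
\begin{gather*}
|\cL_ZM-T\iota Z|\lesssim T\sqrt{t/s},\qquad |\iota Z-Z|\lesssim(\Tr\varrho Z^2)^{1/2}+k^{-1/20},\\
|\cL_Z\ip{W,Z'}-T\ip{Z,Z'}|\lesssim T\big(t/s+\Tr\varrho Z^2+\Tr\varrho Z'^2\big)^{1/2}.
\end{gather*}
The linear map $\iota$ is deterministic if both diagonal blocks are revealed. The gradient of $\ip{W,Z}$ is $O(\sqrt T)$ in every $L^p$. For any matrix-valued function $M'(x)$,
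\[
|\cL_ZF(M')-\ip{\nabla F,\cL_ZM'}|\lesssim\sqrt{T/k}\,\|\nabla M'\|^2\,\|\nabla^2F\|_1 .
\]
\end{lem}

\begin{proof}
For an orthonormal basis $h_a$ of $\fr^\perp$, put $\mathcal K(C)=\sum C_{ab}h_a\cD h_b$. Pairing with a test matrix shows $|\mathcal K(C)|\lesssim|C||\cD|$. Direct computation gives
\begin{align*}
\cL_ZM&=2t^2\Lambda^*\mathcal K(VPC_ZPV^\top)\Lambda, &\mathcal K(C_Z)&=\tfrac\beta4\Tr(D\cD)Z,\\
\cL_Z\ip{W,Z'}&=2t^2\ip{VPC_ZPV^\top,PC_{Z'}P},& 2t^2\ip{C_Z,C_{Z'}}&=T\ip{Z,Z'}.
\end{align*}
The first three bounds follow from $\Lambda^*Z\Lambda=Z$, $|C_Z|\lesssim\sqrt k/d$, and
\[
\E|(V-I)PC_Z|^2\le(t/s)|C_Z|^2,\qquad|(I-P)C_Z|^2\lesssim kd^{-2}\Tr\varrho Z^2 .
\]
If both blocks are revealed, then $M$ is quadratic in $x$, so $\iota$ is constant. The gradient of $\ip{W,Z}$ is $-2tPC_ZPx$. The last claim is the chain rule together with $t\|C_Z\|\lesssim\sqrt{T/k}$.
\end{proof}

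\subsection{Small force}\label{sec:small}

\begin{prop}\label{prop:small}
Take $K_0,\eps',\varphi,\nu_0$ as in Corollary \ref{cor:gauss}. In the setting of \S\ref{sec:schur}, let $I$ have center $E$ and length $r$. Suppose that $\nu\ge\nu_0$, that $r^2/\nu\le T\lesssim r^2/\nu$, and that
\begin{equation}\label{upper}
\E\,n_M(E,y)\lesssim\nu(y/r)^{1.1}\qquad(r\le y\le d/4).
\end{equation}
Then, with absolute exponents $C,c>0$,
\[
\E\Psi_I(H)\le2\eps'\nu+O(\nu^C)\,\mathfrak e,\qquad
\mathfrak e:=k^{-c}+(dr/s)^{1/2}+\big(\Tr\varrho\,\E\chi_{E,r}(H)\big)^{1/2}.
\]
\end{prop}

\begin{proof}
Rescale so that $E=0$ and $r=1$. We may assume that $\nu^C\mathfrak e\le1$. The function $\sqrt{n_M(0,y)}$ is $O(\sqrt T/y)$-Lipschitz in $x$, so \eqref{upper} holds in every $L^p$. By \eqref{HM} we may replace $H$ by $M$.

\emph{A fixed subspace carries the resolvent.} Let $\chi=\chi_{0,L}(M)$, and let $\Gamma$ be the spectral projection of $\E\chi$ onto $[1/2,1]$. Apply the Poincar\'e inequality to $\chi$ and to $(\chi-\E\chi)^2$, as in \cite{HT}. This gives
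\[
\E\Tr(\chi-\E\chi)^4\lesssim\E\Tr\Big(\sum_a(\partial_a\chi)^2\Big)^2\lesssim T^2L^{-4}\,\E\,n_M(0,L)^3\lesssim\nu L^{-0.7},
\]
because $\sum_a(\partial_a\chi)^2\lesssim TL^{-2}n_M(0,L)\chi$. Also
\[
|(I-\Gamma)G_M(i)|\le2|(I-\chi)G_M(i)|+2\|\chi-\E\chi\|\,|G_M(i)|,
\]
and the first term is $O(|G_M(iL)|)$. So, given any $\tau=c'\nu^{-C'}$, we can choose $L=O(\nu^C)$ such that
\[
\E|G_M(i)-\Gamma G_M(i)\Gamma|^2\le\tau^2.
\]
Moreover $\rank\Gamma=O(\nu^C)$, and $\Gamma\le O(\nu^C)\,\Pi\,\E\chi_{0,1}(H)\Pi$ by \eqref{chi}.

\emph{Replacing $W$ by a Gaussian.} Let $g$ act on the range of $\Gamma$, and put
\[
M_\theta=M-(1-\cos\theta)\Gamma W\Gamma+\sin\theta\,\sqrt Tg .
\]
Let $F(M)=\Phi(\Gamma G_M(i)\Gamma)$, where $\Phi$ has three derivatives of size $O(\nu^C)$. Summing over an orthonormal basis of matrices $Z=\Gamma Z\Gamma$, we have
\[
\frac d{d\theta}\E F(M_\theta)=-\sin\theta\sum_Z\E\big[\ip{W,Z}\partial_ZF(M_\theta)-T\cos\theta\,\partial_Z^2F(M_\theta)\big].
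\]
Apply \eqref{ibp}. The force is $O(\nu^C\mathfrak e)$ by \eqref{force}. By Lemma \ref{lem:L}, $\cL_ZM_\theta=T\cos\theta\,Z+O(\nu^C\mathfrak e)$ in $L^2$.

It remains to bound the error in the chain rule. In each term of the Hessian of $\partial_ZF$, at most one of the two factors separating the increments lacks a $\Gamma$, and that factor is a single resolvent. So this Hessian has trace norm $O(\nu^C)(1+\|G_{M_\theta}(i)\|_1)$. Splitting the spectrum at $k^{1/3}$ and using \eqref{upper} gives $\|G_M(i)\|_1\lesssim\nu k^{0.4}$ in $L^p$. Passing to $M_\theta$ adds $O(\rank\Gamma)$. The chain rule error is therefore $O(\nu^Ck^{-0.1})$, and
\begin{equation}\label{swap}
|\E F(M)-\E F(M_{\pi/2})|=O(\nu^C\mathfrak e).
\end{equation}

\emph{Removing the complement.} By Schur's formula,
\[
O:=\Gamma G_{M_{\pi/2}}(i)\Gamma=(\Xi+\sqrt Tg-i)^{-1},
\]
where $\Xi$ is independent of $g$ and $\Im\Xi\le0$. We use Lloyd's averaging \cite{Ll}. Let $\xi$ be an independent standard Cauchy variable, and put $\tilde M=\Re\Xi+\xi\Im\Xi+\sqrt Tg$. The resolvent $G_{\tilde M}(i)$ is bounded and analytic for $\Im\xi>0$. So its $\xi$-average is $O$, and
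\[
\E_\xi|G_{\tilde M}(i)-O|^2=\Im\Tr O-|O|^2 .
\]
With $M$ in place of $M_{\pi/2}$, the right side is $|\Gamma G_M(i)(I-\Gamma)|^2$. By \eqref{swap}, its mean is therefore at most $\tau^2+O(\nu^C\mathfrak e)$. Hence $\E|G_{\tilde M}(i)-O|\le\tau+O(\nu^C\mathfrak e)$.

Extend $\Psi_I$ from normal matrices to a bounded Lipschitz function of all matrices, and mollify it on the scale $\tau$ on the $\Gamma$-block. For small enough $\tau$, \eqref{swap} gives
\[
\E\Psi_I(M)\le\E\Psi_I(\tilde M)+1+O(\nu^C\mathfrak e).
\]
Corollary \ref{cor:gauss} applies to $\tilde M$ conditionally on $\Xi$ and $\xi$.
\end{proof}

\subsection{Bounded force}

From now on $H$ is $\sqrt N$ times a smooth well-rounded matrix, so its spectrum has width of order $N$. By the \emph{macroscopic construction} we mean that of \S\ref{sec:schur} with $k=N$, $d\asymp N$, $s=\sigma N$, and both diagonal blocks revealed. By \eqref{rho} and Lemma \ref{lem:flat}, its unconditional mean satisfies
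\begin{equation}\label{macro}
\E[\Tr\varrho;\ A\text{ regular}]\lesssim N(\sigma^{1/7}+N^{-1/C_*})\qquad(t\le\sigma^2N).
\end{equation}
For $r\asymp1$, the quantity $dr/s\asymp1/\sigma$ in Proposition \ref{prop:small} is large. The next proposition overcomes this and is the main step of the proof.

\begin{prop}\label{prop:bounded}
Take $K_0,\eps',\varphi,\nu_0$ as in Corollary \ref{cor:gauss}, and fix $r=\nu\ge\nu_0$. Tile $[E_0-d/2,E_0+d/2]$, where $d\asymp N$, by intervals $I$ of length $r$. Fix $K$, and let $\Omega$ be the event that at least $N/K$ eigenvalues of $H$ lie at distance between $2d$ and $(K-1)d$ from $E_0$. Then the average over $I$ of $\E[\Psi_I(H);\Omega]/\nu$ is at most $2\eps'+o(1)$.
\end{prop}

\begin{proof}
Since $\Psi_I/\nu$ is bounded, we may discard a small expected proportion of the intervals. We choose constants in the following order: $K_1$ and then $K_2$ large, then $\delta$ small, then $\sigma$ small. Implied constants may depend on $K_1$ and $K_2$, except in the discarded proportions that display them. They do not depend on $\delta$ or $\sigma$ unless indicated.

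\emph{Step 1: a log-concave effective matrix.} Run the macroscopic construction with $T\asymp N^a$, where $a>0$ is a small absolute constant. Then $t\asymp\sqrt{TN}$. By \eqref{chevet}, $\|H-A\|=o(N)$, so $A$ is regular on $\Omega$ up to negligible probability. Condition on the data of the construction.

Tile by intervals $J$ of length $\eta=N^a/\delta$. For $J$ with center $E$, let $M=M(E)$ and $\bar M=\E M$. Keep $J$ only if
\begin{equation}\label{keep}
\E\,n_M(E,\eta)\le K_1\eta,\qquad\Tr\varrho\,\E\chi_{E,\eta}(M)\le\delta\eta,
\end{equation}
and $\bar M$ has at most $y\log N$ eigenvalues within distance $y$ of $E$, for every $y\ge\eta$.

By \eqref{chi} and \eqref{macro}, conditions \eqref{keep} discard a proportion $O(1/K_1)+O(\sigma^{1/7}/\delta)+o(1)$. The eigenvalues of $\bar M(E)$ are $o(1)$-Lipschitz in $E$. So the last condition discards a proportion $o(1)$, by the maximal inequality applied to their fixed points. Translate so that $E=0$.

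For the rest of this step, $\lesssim$ may hide powers of $\log N$. Put $L=T^{40}$ and $M^\circ=M-\bar M$. Let $\Gamma$ be the spectral projection of $\bar M$ onto $[-L,L]$, and put
\[
D_0=(I-\Gamma)\bar M^{-1},\qquad\Sigma_0=\Gamma M^\circ D_0M^\circ\Gamma .
\]
The block $\Gamma M\Gamma$ is a constant minus $B\cD B^*$, where $B=\Gamma H\Pi^\perp$ and $\cD$ is fixed. By Lemma \ref{lem:quad} there is an independent matrix $Z_0$, of size $O(N^{-1/3})$, such that
\[
X:=\Gamma M\Gamma-\E\Sigma_0+Z_0
\]
is smooth and log-concave. We claim that
\begin{equation}\label{MX}
\E|G_M(z)-G_X(z)|^2\le T^{-10}\qquad(|z|\le T^2,\ \Im z\ge1).
\end{equation}

With $w_L=(|\bar M|+L)^{-1}$, \eqref{chevet} gives $\|w_L^{1/2}M^\circ w_L^{1/2}\|\lesssim\sqrt{T/L}$ and $\|\Gamma M^\circ w_L^{1/2}\|\lesssim\sqrt T$. So $\|\Sigma_0\|\lesssim T$, and
\[
\Gamma G_M(z)\Gamma=(\Gamma M\Gamma-z-\Sigma(z))^{-1},\qquad\|\Sigma(z)-\Sigma_0\|\lesssim T^{3/2}L^{-1/2}.
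\]
By the Poincar\'e inequality, each entry of $\Sigma_0$ has variance $\lesssim T^2|D_0|^2\lesssim T^2/L$.

Now let $w_0=(|\bar M|+T^2)^{-1}$. By \eqref{chevet}, \eqref{neumann} at $iT^2$, and the resolvent identity, both resolvents in \eqref{MX} have the form $w_0^{1/2}O(T^2)w_0^{1/2}$. Since $\Tr w_0\lesssim1$, we get
\[
\E|G_X-\Gamma G_M\Gamma|^2\lesssim T^{11}/L,\qquad|G_M-\Gamma G_M\Gamma|^2\lesssim T^4L^{-1/2}.
\]
This proves \eqref{MX}. By \eqref{HM}, we may replace $H$ by $X$ for all $I\subset J$.

\emph{Step 2: the force is bounded in trace norm.} Write $\chi=\chi_{0,\eta}$. Let $\Gamma_1$ be the spectral projection of $\E\chi(X)$ onto $[1/2,1]$. By \eqref{keep}, \eqref{MX} and the Poincar\'e inequality,
\begin{equation}\label{gamma1}
\rank\Gamma_1\lesssim\eta,\qquad\Tr\varrho\Gamma_1\lesssim\delta\eta,\qquad\E|\chi(X)-\E\chi(X)|^2\lesssim T\lesssim\delta\eta .
\end{equation}
Observe $X$ at level $T^{1/2}I$. Call the observation $Y_0$, and let $S$ and $\cH\ge0$ be the gradient and Hessian of its potential. Restrict the deterministic map $\iota$ to the $\Gamma_1$-block, and compress its values to the $\Gamma$-block. Put
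\[
F(Y_0)=\arctan(\iota^*S).
\]
This matrix is bounded in operator norm. Its first two derivatives are bounded by powers of $L$, because those of $S$ are given by cumulants of a subgaussian posterior law.

Apply \eqref{ibp} to each coordinate $\ip{F,Z}$, and sum over an orthonormal basis of the $\Gamma_1$-block. Since $a$ is small, the errors in Lemma \ref{lem:L} add up to $L^CN^{-1/5}=o(1)$. By \eqref{force},
\[
\E\operatorname{div}(\iota F)\ \lesssim\ T^{-1}\E\|\Gamma_1W\Gamma_1\|_1+\eta/\sigma .
\]
The entries of $W$ have variance $O(T)$, and \eqref{force} bounds its mean. So $\E\|\Gamma_1W\Gamma_1\|_1\lesssim\eta^{3/2}\sqrt T+T\eta/\sigma$. There is thus a constant $C_1=C_1(K_1,\delta,\sigma)$ with
\[
\E\ip{\iota^*S,\arctan(\iota^*S)}=\E\operatorname{div}(\iota F)=\E\Tr\big(d\arctan_{\iota^*S}\circ\,\iota^*\cH\iota\big)\le C_1\eta .
\]

Let $\Theta\le\Gamma_1$ be the spectral projection of $\iota^*S$ onto $[-\ell,\ell]$, where $\ell=1+C_1/\delta$. The left side gives $\E\rank(\Gamma_1-\Theta)\lesssim\delta\eta$. The eigenvalues of $d\arctan$ are divided differences of $\arctan$. They are nonnegative, and at least $1/(1+\ell^2)$ on the $\Theta$-block. So the map $\jmath Z:=\iota(\Theta Z\Theta)$ satisfies
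\begin{equation}\label{mass}
\E\Tr(\jmath^*\cH\jmath)\le(1+\ell^2)C_1\eta .
\end{equation}
By Lemma \ref{lem:L}, for $|Z|=1$,
\begin{equation}\label{rows}
|Z-\jmath Z|^2\lesssim\Tr\varrho_1Z^2+o(1),\qquad\varrho_1:=I-\Theta+\Theta\varrho\Theta .
\end{equation}
The loss in \eqref{rows} is spread along whole rows, so it cannot concentrate near the diagonal.

\emph{Step 3: a flat band.} Let $\tilde A$ be the posterior mean of $X$ given an observation at any scalar level at most $T^{1/2}$. Conditional expectation preserves subgaussian bounds. So \eqref{chevet} and \eqref{neumann} compare $\tilde A$ with $\bar M$ at heights above $T^{1.01}$, and give $\Tr(|\tilde A|+\eta)^{-1}\le T^{1/50}$ up to negligible probability.

Let $\kappa\in[T^{0.7},T^{0.9}]$. Averaging over $e\in J\cap\kappa\mathbb Z$, we find that all but a proportion $o(1)$ of these $e$ satisfy
\begin{equation}\label{close}
\Tr(|\tilde A-e|+\kappa)^{-1}\le\kappa^{0.1},\qquad\kappa^2|G_{\tilde A}(e+i\kappa)-G_X(e+i\kappa)|^2\lesssim T^{1/2}\kappa^{0.2}=o(\kappa).
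\end{equation}
The second bound follows from the first by \eqref{chevet} and \eqref{neumann} under the posterior law. In the same way, $|\chi(\tilde A)-\chi(X)|^2=o(\eta)$.

Let $A_0=\E[X\mid Y_0]$, with ordered eigenvalues $\alpha_i$ and eigenvectors $u_i$. Since $\chi\ge4/5$ on $J$, we have $|(I-\Gamma_1)u_i|\le4|(\chi(A_0)-\E\chi(X))u_i|$ for $\alpha_i\in J$. By \eqref{gamma1}, the numbers $b_i=\ip{u_i,\varrho_1u_i}$ therefore satisfy
\[
\E\sum_{\alpha_i\in J}b_i\lesssim\delta\eta .
\]
Let $h_{ij}\ge0$ be the trace of $\jmath^*\cH\jmath$ on the matrices supported on the entries $(i,j)$ and $(j,i)$ in this basis. There are $\asymp\log N$ dyadic values of $\kappa$. By \eqref{mass}, one of them satisfies
\[
\E\sum_{\delta\kappa\le|i-j|\le\kappa/\delta}h_{ij}=o(\eta).
\]
Fix this $\kappa$, and put $s'=\kappa/\delta$ and $R_0=I-(I+s'\cH)^{-1}$. Since $R_0\le I$ and $R_0\le s'\cH$, \eqref{rows} bounds the trace of $R_0$ on the entry $(i,j)$ by
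\[
C\min\big(1,\ b_i+b_j+s'h_{ij}+o(1)\big).
\]

Let $\mathfrak w_e$ be the block of matrices on the spectral subspace of $A_0$ for $|\lambda-e|\le2K_2\kappa$. By \eqref{keep} and Markov's inequality, we can discard a proportion $O(K_1/K_2)$ of the $e$ so that the remaining windows lie in $J$ and contain $O(\kappa)$ eigenvalues of $A_0$. Using the bound $1$ when $|i-j|<\delta\kappa$, we obtain
\begin{equation}\label{band}
\E\sum_e\Tr_{\mathfrak w_e}R_0\ \lesssim\ \delta\kappa\eta .
\end{equation}

\emph{Step 4: the second construction.} For each $e$, apply \S\ref{sec:schur} to $X$, with center $e$, $k=d=\kappa$, $s=s'$ and $K=K_2$. Reveal only the near block. Take the level $t'=C\sqrt\kappa$, with $C$ large enough that the resulting variance $T'$ satisfies $r^2/\nu\le T'\lesssim r^2/\nu$. Since $t'\le T^{1/2}$, this observation refines $Y_0$. Let $A_1$ be its posterior mean.

By \eqref{keep} and \eqref{close}, the first two conditions in \eqref{regular} fail for a proportion $O(K_1/K_2)$ of the $e$. Consider those $e$ having at least $\kappa/K_2$ eigenvalues of $A_1$ within distance $\kappa$. If two of them are at distance between $3\kappa$ and $(K_2-1)\kappa$, both satisfy the third condition. So those that fail it make up a proportion $O(1/K_2)$ of all $e$.

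Near each of the other $e$, \eqref{close} shows that $X$ has $O(\kappa/K_2)$ eigenvalues within distance $3\kappa/4$. These $e$ contribute $O(1/K_2)$ to our average. Finally, \eqref{chi} and the maximal inequality for the posterior mean eigenvalue measure give \eqref{upper}, with constant $K_2$, for all but a proportion $O(K_1/K_2)$ of the intervals $I$.

By \eqref{close}, the spectral projection of $A_1$ onto $|\lambda-e|\le K_2\kappa$ has squared Frobenius norm $o(\kappa)$ outside the subspace defining $\mathfrak w_e$. So in \eqref{rho} we may replace $\fb\oplus\fr$ by $\mathfrak w_e$, at a cost of $o(\kappa^2)$. Apply Lemma \ref{lem:mono} given $Y_0$, noting that $T^{1/2}/s'=o(1)$, and then \eqref{band}. The matrices $\varrho'$ of the second construction satisfy
\[
\E\sum_e\Tr\varrho'\lesssim\delta\eta .
\]
In Proposition \ref{prop:small} we now have $dr/s=\delta r$. The functions $\chi_{E,r}$ have bounded sum over the centers $E$ of our intervals. So the average of $\mathfrak e$ is $O(\sqrt{\delta r})+o(1)$. The proposition follows on letting $N\to\infty$, then $\sigma\to0$, $\delta\to0$, $K_2\to\infty$ and $K_1\to\infty$.
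\end{proof}

\subsection{Completion of the proof}

The spectrum is almost surely simple, so we may add a tiny Gaussian and assume that $H$ is smooth. We work on the event of Lemma \ref{lem:crude}. There, all but $\eps N$ eigenvalues lie in an interval of length $O_\eps(N)$. Cover this interval by $O_\eps(1)$ intervals $[E_0-d/2,E_0+d/2]$ with $d=d_\eps N/4$. For $K=K(\eps)$ large, the event $\Omega$ of Proposition \ref{prop:bounded} holds for each of them. Let $c_0$ be small in terms of $C_*$, and use the terminology of Lemma \ref{lem:cover}.

\emph{Dense eigenvalues.} For each dyadic $r\in[N^{-C_0}/2,r_0)$, put $\nu=r^{-c_0}$. Run the macroscopic construction with $\sigma=\sqrt r$, and with $t\asymp r\sqrt{N/\nu}$ chosen so that $r^2/\nu\le T\lesssim r^2/\nu$. Put $m_I=\Tr\psi((M-E)/r)^2$.

If $I$ satisfies \eqref{cover}, then $n_H(E,r)\le K_0\nu$ for some $K_0=K_0(\eps)$. By \eqref{HM} and \eqref{chi}, we also have
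\begin{equation}\label{active}
m_I\gtrsim\nu,\qquad n_M(E,y)\lesssim\nu(y/r)^{1.1}\quad(r\le y\le d/4).
\end{equation}
Call $I$ \emph{active} if the conditional means of these quantities satisfy \eqref{active}, with constants relaxed by a large fixed factor. The functions $\sqrt{m_I}$ and $\sqrt{n_M(E,y)}$ are $O(\nu^{-1/2})$-Lipschitz in $x$. This has two consequences.

First, an inactive $I$ satisfies \eqref{cover} with probability $O(e^{-c\nu^2})$. There are $O(N/r)$ intervals of length $r$, so the inactive ones contribute at most $\eps N$ eigenvalues in mean when $r_0$ is small.

Second, with conditional probability at least $1/2$, an active $I$ has $\#(4I)\gtrsim\nu$ and $\#(16I)\lesssim\nu$. Since $\nu$ grows geometrically as $r$ decreases, each eigenvalue lies in $4I$ for only $O_\eps(1)$ such $I$. Hence $\E\sum_{I\text{ active}}\nu(|I|)\le C_\eps N$.

Apply Proposition \ref{prop:small} to the active intervals, with $\eps'=\eps/C_\eps$. The main terms add up to at most $2\eps N$. By \eqref{macro} and Cauchy--Schwarz, the errors at length $r$ add up to
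\[
O(N)\,r^{-Cc_0}\big(N^{-c}+r^{1/28}\big),\qquad c=c(C_*)>0.
\]
For small $c_0$, their sum over $r$ is $o(N)+O(Nr_0^{1/56})$. Fix $r_0$ small. The mean number of bad dense eigenvalues is then $O(\eps N)$.

\emph{The remaining eigenvalues.} A dyadic interval of length $r\ge r_0$ contains at most $r\nu(r_0)/r_0$ eigenvalues that are not dense. The intervals of length $r$ with $n_H(E,r)>K_0r$ have total length $O(N/K_0)$. Choose a new $K_0\ge\nu(r_0)/(\eps r_0)$, and then a new $\eps'$, $\varphi$ and dyadic $r=\nu$. Proposition \ref{prop:bounded} shows that the mean number of bad eigenvalues that are not dense is $O(\eps N)$.

Thus, with probability $1-O(\sqrt\eps)$, at most $\sqrt\eps N$ indices are bad. Scan the indices from left to right. Skip each bad index, and at a good index remove the block that makes it good. The average of $f$ over every removed block is within $\eps$ of $\int f\,dp_{\beta,l}$. Since $\eps$ was arbitrary, Theorem \ref{thm:main} follows. \hfill$\Box$

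\section{Spacing Statistics}\label{sec:spacing}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
The uniform measure on a convex body is log-concave. Shapes do not change when a matrix is multiplied by a positive number. So the first claim follows from Theorem \ref{thm:main}.

The unfolded spacing is $l$ times the first coordinate of $\sigma_i^{(l)}$. As $N\to\infty$, its empirical distribution converges to the law of the first Palm spacing of $\mathrm{Sine}_\beta$ divided by the mean of the first $l$ spacings. By the ergodic theorem, this mean tends to $\pi$ as $l\to\infty$.
\end{proof}

Every norm satisfies the hypothesis of Theorem \ref{thm:sphere} after a linear change of coordinates. No change is needed if the norm is invariant under the signed permutations of some orthonormal basis of the space of matrices. The Frobenius norm is one example, and there the theorem recovers the agreement between the SUE and GUE histograms in \cite{KM}.

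Our argument discards a small proportion of the spectrum at several points. It therefore says nothing about a prescribed energy or about the edge, and it gives no rate of convergence. We have not treated the quaternionic case.

\end{document}
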